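# ADAPTIVE MATRIX SKETCHING: OPTIMAL MEMORY AND THE NECESSITY OF BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketch-based linear bandits need a streaming approximation of a $d\times d$ covariance matrix with prescribed spectral error. Let $k$ be the number of eigenvalues above a tolerance $\epsilon$, and let $m\ge k$ be the effective dimension at that tolerance. Frequent Directions spends memory of order $dm$, although $k$ rows suffice offline.

We determine, up to logarithmic factors, the memory that a randomized one-pass algorithm needs to keep at most $k$ rows with error $C\epsilon$. Here $C>1$ is a constant, and streams are sufficiently long and fixed in advance. If $m$ is known, the answer is $dk+m^2$. If $m$ is unknown and $C$ is not an integer, the optimal worst-case overhead over this amount is $d^{1/(2\lfloor C\rfloor)}$. Adapting the size of a sketch therefore has a polynomial price, which drops each time $C$ crosses an integer. Moreover, every adaptive algorithm is matched, for all $k$ and $m$ simultaneously, by a sketch that cuts the stream into at most $\lfloor C\rfloor$ blocks.

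We also give a linear bandit algorithm for adaptively chosen action sets. In exact arithmetic, and with $\epsilon$ at least the squared arm norm, it retains the effective-dimension regret bound of OFUL up to logarithmic factors and stores $\tilde O(dk+k^5m^2)$ numbers.

## 1 INTRODUCTION

In a stochastic linear bandit, a player chooses $x_t\in\mathcal X_t\subset\mathbb R^d$ and receives a reward with mean $x_t^\top\theta_\star$. Performance is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}x^\top\theta_\star-x_t^\top\theta_\star\Big).$$

OFUL (Abbasi-Yadkori et al., 2011) stores $X^\top X$, where the rows of $X$ are the chosen arms. To save memory, Kuzborskij et al. (2019) and Chen et al. (2021) replace $X$ by a Frequent Directions (FD) sketch of fixed size. Wen et al. (2024) observed that the regret bounds become vacuous if that size is too small, and that discarded information cannot be recovered later. Their Dyadic Block Sketching fixes the error instead of the size. It cuts the stream into blocks with growing sketches, and its size can reach the rank of $X$.

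Two quantities describe a stream at tolerance $\epsilon$:

$$k(X)=\#\{i:\sigma_i^2(X)>\epsilon\},\qquad m(X)=\sum_i\min\{1,\sigma_i^2(X)/\epsilon\}.\tag{1}$$

The first is the least number of rows in any $S$ with $\|X^\top X-S^\top S\|\le\epsilon$, even offline. The second is, up to rounding, the least size at which the FD guarantee gives error $\epsilon$. A heavy spectral tail makes $m$ far larger than $k$. This leaves a basic question: *How much memory does a sketch of the offline-optimal size require, and what does it cost not to know the spectrum in advance?*

We answer both parts, with three contributions.

- We introduce Shadow Block Sketching. Given a bound $m$ on $m(X)$, it keeps at most $k(X)$ rows with error $C\epsilon$, for any constant $C>1$, in $\tilde O(dk+m^2)$ bits. This is optimal. For $k=1$ and $m=\sqrt d$, it reduces the memory of FD from $d^{3/2}$ to $\tilde O(d)$.

- For non-integer $C>1$, we characterize the memory of all algorithms that are given no such bound (Theorem 3). Up to logarithmic factors, none improves on a suitable sketch with $\lfloor C\rfloor$ blocks. The optimal overhead over $dk+m^2$ is $d^{1/2}$ for $1<C<2$, then $d^{1/4}$ for $2<C<3$, then $d^{1/6}$, and so on.

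- The first two results concern streams fixed in advance. We also make the sketch work inside the feedback loop of a linear bandit, with no prior knowledge of the spectrum. The memory gains an additive term polynomial in $k$ and $m$ (Theorem 4).

**Related Work.** FD is due to Liberty (2013). Its worst-case space optimality (Ghashami et al., 2016) does not cover the regime $k\ll m$. Work on linear sketches (Tropp et al., 2019), faster updates (Yin et al., 2026) and compact encodings (Wang et al., 2026) addresses other guarantees. Price and Xun (2024) and Kacham and Woodruff (2024) approximate the top eigenvector of an arbitrary-order stream in $\tilde O(d)$ space, given a polylogarithmic eigenvalue ratio. Our upper bound holds for every $k$ with any constant slack. Price and Xun also prove quadratic lower bounds at constant ratio, for high accuracy and for mergeable summaries. For approximate membership, Pagh et al. (2013) showed that an unknown set size costs a doubly logarithmic factor.

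Several ingredients come from elsewhere. Van der Veen (1996) showed that minimal-rank approximants within a spectral tolerance can be updated online using a full triangular factor; Lemma 2 is an orthogonal form of that principle. Computing row operations on a random projection is familiar from randomized Gram–Schmidt (Balabanov and Grigori, 2022). Blocks with additive errors come from Wen et al. (2024). Our hard stream plants one direction in several batches, as Price and Xun do for mergeable summaries, but places the batches at different scales. Its analysis uses independent posterior samples, a device related to the moment arguments of Sharan et al. (2019).

**Organization.** Section 2 defines the problem and states the lower bound. Section 3 gives the algorithm and the characterization. Section 4 treats linear bandits, and Section 5 concludes. The longer proofs are in the appendices.

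## 2 REVISITING ERROR-BOUNDED SKETCHING

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $X_{[j]}$ for the best rank-$j$ approximation, and $[X;Y]$ for vertical stacking. Singular values beyond the rank are zero. Streams have at most $T$ rows, each of norm at most $L$. Hidden constants may depend on $C$, and $\tilde O$ hides powers of $\log(2+dT+L^2/\epsilon)$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

Both quantities in (1) are nondecreasing along a stream. Also,

$$m(X)=\min_j\big\{j+\|X-X_{[j]}\|_F^2/\epsilon\big\},\tag{2}$$

so one row increases $m$ by at most one.

### 2.1 TRACKERS AND THEIR MEMORY

**Definition 1.** Let $f(k,m)\ge1$ be nondecreasing in the integers $1\le k\le m$. A randomized one-pass algorithm is a *$C$-tracker with profile $f$* if, for every stream fixed in advance, with probability at least $2/3$ the following hold after every prefix $X$.

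1. Its state yields a matrix $S$ with at most $k(X)$ rows and $\|X^\top X-S^\top S\|\le C\epsilon$.
2. Its state has at most $f(k,m)$ bits whenever $k(X)\le k$ and $m(X)\le m$.

The tracker has *cap* $\bar m\le d$ if this is required only for streams with $m(X)\le\bar m$. It is *adaptive* if its cap is $d$, which imposes no restriction.

Memory means the state kept between rows. Our lower bounds allow arbitrary measurable updates, a free clock and free random bits. They assume that the stream may be long enough to fill all directions:

$$T\ge d\,\lceil 10C\epsilon/L^2\rceil.\tag{3}$$

### 2.2 THE COST OF AN UNKNOWN SIZE

A tracker that has seen effective dimension $m$ must be prepared for a future of larger effective dimension $m'$. The next theorem shows that this preparation costs $mm'$ bits. It can be skipped at no more than $\lfloor C\rfloor-1$ successive changes of scale.

**Theorem 1.** *Fix $C>1$ and an integer $J>C$, and assume (3). There is $c=c(C,J)>0$ such that every $C$-tracker with cap $\bar m$ satisfies the following.*

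*(a) $f(k,m)\ge dk/18$ for all $1\le k\le m\le\bar m$.*

*(b) For all integers $1\le m_1\le\dots\le m_J\le\bar m$, some $j<J$ has $f(1,m_j)\ge c\,m_jm_{j+1}$.*

The proof is in Appendix A. The stream for (b) has $J$ phases. Each phase puts weight about $\epsilon$ on a random subspace, and all these subspaces contain one hidden direction. We show that little information about this direction survives phase $j$ unless the state has order $m_jm_{j+1}$ bits.

## 3 SHADOW BLOCK SKETCHING FOR OPTIMAL MEMORY

### 3.1 SHADOWS AND TRIMMING

Given $\Pi\in\mathbb R^{r\times d}$, call $\tilde Y=Y\Pi^\top$ the *shadow* of $Y$. The following is a form of the stable-rank embedding theorem of Cohen et al. (2016). Appendix B includes a proof.

**Lemma 1 (Shadows).** *Let $\mu\ge1$ and $\eta,p\in(0,1)$, and put $\kappa=2\ln(8d/p)$. There is a random $\Pi$ with $r=\lceil2\kappa^2\mu/\eta^2\rceil$ rows, described by $O(d+r\log d)$ bits, with the following property. For each fixed $X$ with $m(X)\le\mu$, with probability at least $1-p$, every $Y=QX$ with $QQ^\top=I$ satisfies*

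$$(1-\eta)(\sigma_i^2(Y)+\epsilon)\le\sigma_i^2(\tilde Y)+\epsilon\le(1+\eta)(\sigma_i^2(Y)+\epsilon)\quad\text{for all }i,\tag{4}$$

$$\|\tilde Y\|_F^2\le\kappa\,m(X)\,(\|Y\|^2+\epsilon).\tag{5}$$

In this event we call $\Pi$ *faithful* to $X$. The matrix $Q$ may depend on $\Pi$, so the shadow can safely guide orthogonal row operations.

Suppose a matrix $F$, the *ledger*, records the shadows of discarded rows and satisfies $F^\top F\prec\tau I$. For a matrix $Y$ of candidate rows, form

$$\Gamma=\tilde Y(\tau I-F^\top F)^{-1}\tilde Y^\top.$$

Split an orthonormal eigenbasis of $\Gamma$ into $U_+$, with eigenvalues at least one, and $U_-$, with the rest. The operation $\mathrm{Trim}(Y,F,\Pi,\tau)$ keeps $S=U_+^\top Y$ and discards $Z=U_-^\top Y$.

**Lemma 2 (Trimming).** *We have $F^\top F+\tilde Z^\top\tilde Z\prec\tau I$. The number of rows of $S$ equals the number of eigenvalues of $\tilde Y^\top\tilde Y+F^\top F$ that are at least $\tau$.*

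*Proof.* Put $N=\tau I-F^\top F$. Then $\|\tilde ZN^{-1/2}\|^2=\|U_-^\top\Gamma U_-\|<1$, so $\tilde Z^\top\tilde Z\prec N$. Next, $\Gamma$ has the same nonzero eigenvalues as $\Gamma'=N^{-1/2}\tilde Y^\top\tilde YN^{-1/2}$. The matrix $\Gamma'-I$ is congruent to $\tilde Y^\top\tilde Y+F^\top F-\tau I$, so Sylvester's law of inertia gives the count. $\square$

### 3.2 ALGORITHM DESCRIPTION

**High-Level Ideas.** The spectral tail is needed to decide which rows to keep, but it is not part of the output. We therefore record it only in the shadow. When the stream outgrows the current projection, we open a new block with a larger projection and an empty ledger. The kept rows pass into the new block, so their number stays at most $k(X)$. Each block contributes error close to $\epsilon$.

**Algorithm.** A *schedule* is a list of integers $1\le\rho_1\le\dots\le\rho_B\le d$. For $m\le\rho_B$, put

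$$\rho(m)=\min\{\rho_i:\rho_i\ge m\}.$$

When block $i$ opens, it draws $\Pi_i$ from Lemma 1 with $\mu=(2B+4)\rho_i$ and $p=1/(3BT)$.

---

**Algorithm 1:** Shadow Block Sketching

**Input:** tolerance $\epsilon$, schedule $\rho_1,\dots,\rho_B$, accuracy $\eta\le1/10$.

Set $\tau=(1+3\eta)\epsilon$, $h=\ln(2+2dTL^2/\epsilon)$, $i=1$ and $u=w=0$. Start with $S$ and $F$ empty. For each row $x$:

1. Compute $(S,Z)=\mathrm{Trim}([S;x^\top],F,\Pi_i,\tau)$.
2. Append $\tilde Z$ to $F$. Add $\|Z\|_F^2/\epsilon$ to $w$ and $\|\tilde Z\|_F^2/\epsilon$ to $u$.
3. Put $l=\lceil h(1+u)/\eta\rceil$. Apply an FD step to $F$: subtract $\sigma_l^2(F)$ from every squared singular value, and keep one row for each that remains positive.
4. While $i<B$ and $\mathrm{rows}(S)+w>(2B+2)\rho_i$, increase $i$, empty $F$ and set $u=0$.

---

### 3.3 ANALYSIS

**Theorem 2.** *Fix an integer $B\ge1$ and a constant $C>B$. Take a constant $\eta\le1/10$ with $B(1+7\eta)<C$. For every schedule, Algorithm 1 with its state rounded to logarithmic precision is a $C$-tracker with cap $\rho_B$ and profile*

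$$\tilde O\big(dk+m\,\rho(m)\big).$$

The proof is in Appendix B. Together with Theorem 1 it gives our main result, proved in Appendix C.

**Theorem 3 (Optimal Memory).** *Fix $C>1$ and assume (3).*

*(a) Among $C$-trackers with cap $m$, the least possible value of $f(k,m)$ is $\tilde\Theta(dk+m^2)$.*

*Now suppose that $C$ is not an integer, and put $B=\lfloor C\rfloor$.*

*(b) For every adaptive $C$-tracker there is a schedule $\rho_1\le\dots\le\rho_B=d$ such that*

$$f(k,m)=\Omega\big(dk+m\,\rho(m)\big)\qquad\text{for all }1\le k\le m\le d.$$

*Conversely, Algorithm 1 attains each such profile up to logarithmic factors.*

*(c) Over all adaptive $C$-trackers,*

$$\inf_f\ \max_{1\le k\le m\le d}\ \frac{f(k,m)}{dk+m^2}=\tilde\Theta\big(d^{1/(2B)}\big).$$

**Remark 1 (The Threshold at Two).** For $C<2$, the only adaptive schedule is $\rho_1=d$. Every adaptive tracker then needs $\Omega(dm)$ bits, as FD does. For every $C>2$, two blocks already give a polynomial saving over a wide range of $m$.

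**Remark 2 (Unrestricted Output Size).** The price remains polynomial if the limit on output rows is dropped. Theorem 1(a) does not use that limit. The proof of Theorem 1(b) needs only one output row, on streams with $k(X)\le1$. On such streams, truncating any sketch of error $C\epsilon$ to rank one gives error at most $(2C+1)\epsilon$. Taking $J=\lfloor2C\rfloor+2$ then gives overhead $\Omega(d^{1/(4C+2)})$.

Trimming also gives near-optimal spectral approximation when the rank is prescribed in place of the tolerance.

**Corollary 1 (Fixed Rank).** *Let $X$ be fixed, with $\sigma_{k+1}(X)>0$. Suppose we are given $k\ge1$, $\delta\in(0,1)$, any $\tau_0>0$, and a bound $\mu\ge k+\|X-X_{[k]}\|_F^2/\sigma_{k+1}^2(X)$. In exact arithmetic, one pass with $O(dk)+\tilde O(\mu^2/\delta^4)$ stored numbers produces $S$ with at most $k$ rows such that, with probability at least $2/3$,*

$$0\preceq X^\top X-S^\top S\preceq\big((1+\delta)\sigma_{k+1}^2(X)+2\tau_0\big)I.$$

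## 4 LINEAR BANDITS THROUGH SHADOW SKETCHING

In a bandit the rows depend on the sketch, so Lemma 1 does not apply directly. We combine rare policy updates (Abbasi-Yadkori et al., 2011) with sketch switching (Ben-Eliezer et al., 2020). The policy is frozen during each epoch, and each epoch trims with a projection that has not yet influenced any action.

---

**Algorithm 2:** ShadowLinUCB

Start with guesses $\bar k=\bar m=1$ and put $g=\log_2(2T)$. Run the following stage repeatedly, each time from empty data.

1. Put $N=\lfloor\bar kg\rfloor+1$ and $\eta=1/(10N)$. Draw independent $\Pi_1,\dots,\Pi_N$ with $\mu=5\bar m$ and $p=1/(2T^3)$.
2. Let $D$ denote all rows discarded in this stage. Maintain $S$, the number $\|D\|_F^2$, the vector $b=\sum r_tx_t$, and the exact ledgers $\Pi_jD^\top D\Pi_j^\top$ for all $j$. Write $\hat A_t=S^\top S+4\epsilon I$ for the matrix after round $t$.
3. When epoch $j$ starts, after round $s$, freeze $\hat A_s$ and $\hat\theta=\hat A_s^{-1}b$. During the epoch, play a maximizer of $x^\top\hat\theta+\beta\|x\|_{\hat A_s^{-1}}$, where
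$$\beta=R\sqrt{5\bar mg+2\ln(2T^2)}+2H\sqrt\epsilon.$$
4. Append each played arm to $S$ and trim, using $\Pi_j$, its ledger, and $\tau_j=3\epsilon\big(\frac{1+\eta}{1-\eta}\big)^{j-1}-\epsilon$. End the epoch once $\hat A_t\not\preceq20\hat A_s$.
5. If $\mathrm{rows}(S)+\|D\|_F^2/\epsilon>4\bar m$, double $\bar m$ and end the stage. Otherwise, if epoch $N$ has ended, double $\bar k$ and end the stage.

---

**Theorem 4.** *Assume $\|\theta_\star\|\le H$, arms of norm at most $L\le\sqrt\epsilon$, and conditionally $R$-subgaussian noise. The action sets are compact and may depend on past actions and rewards. Let $k$ and $m$ be the quantities (1) for the matrix of played arms, each replaced by $1$ if smaller. In exact arithmetic, with probability at least $1-1/T$, Algorithm 2 stores $\tilde O(dk+k^5m^2)$ numbers and has*

$$\mathrm{Regret}_T=\tilde O\big((Rm+H\sqrt{\epsilon m})\sqrt T\big).$$

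The proof is in Appendix D.

**Remark 3.** Up to logarithms, this is the regret bound of unsketched OFUL with regularization $\epsilon$. The memory improves on $dm$ when $k\ll m$ and $k^5m\ll d$. There is no conflict with Theorem 3, because a bandit can afford to forget its data logarithmically many times.

## 5 CONCLUSION

With a known effective dimension, the spectral tail costs $m^2$ memory and need not be multiplied by $d$. Without that knowledge, constant error factors carry a polynomial overhead, and block sketching is optimal at every non-integer factor. Three questions remain open: the overhead at integer values of $C$, the overhead when $C$ grows with $d$, and whether the factor $k^5$ in Theorem 4 can be removed.

## A PROOF OF THEOREM 1

**Part (a).** The case $d=1$ follows from $f\ge1$. Otherwise put $k'=\min\{k,\lfloor d/2\rfloor\}$ and $q=k'(d-k')\ge dk/6$. By a volume argument, the spectral unit ball of $k'\times(d-k')$ matrices contains $2^q$ matrices $Y$ at mutual distance at least $1/2$.

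The streams $\sqrt{5C\epsilon}\,[I,Y]$ have rank $k'$, and their covariance matrices are more than $2C\epsilon$ apart. Replace each row by $n=\lceil10C\epsilon/L^2\rceil$ copies scaled by $n^{-1/2}$. This preserves the covariance and, by (3), makes the streams admissible.

Some fixed random string succeeds on two thirds of these streams, and those streams must end in distinct states. Thus $2^{f(k,m)+1}\ge\frac23\,2^q$, so $f(k,m)\ge q-2$. With $f\ge1$, this gives $f(k,m)\ge q/3$.

For part (b), we use the following bounds for an $N\times n$ standard Gaussian matrix $G$ (Davidson and Szarek, 2001). The second requires $n\le N$.

$$\Pr\big[\|G\|\ge\sqrt N+\sqrt n+t\big]\le e^{-t^2/2},\qquad \Pr\big[\sigma_n(G)\le\sqrt N-\sqrt n-t\big]\le e^{-t^2/2}.\tag{6}$$

### A.1 TWO INFORMATION INEQUALITIES

**Lemma 3.** *Let $a$ be uniform on the unit sphere of $\mathbb R^n$, and let $1\le s\le n/4$ be an integer. If $P$ is an orthogonal projector of rank at most $2s$ determined by a random variable $Y$, then*

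$$\mathbb E\|Pa\|^2\le\mathbb E\big[-\ln(1-\|Pa\|^2)\big]\le\frac{8\,(I(a;Y)+s)}n.$$

*Proof.* Enlarge $P$ to rank $2s$. If $a$ and $Y$ were independent, $\|Pa\|^2$ would have the law $\mathrm{Beta}(s,n/2-s)$, and hence

$$\mathbb E(1-\|Pa\|^2)^{-n/8}=\prod_{i=0}^{s-1}\frac{n/2-s+i}{3n/8-s+i}\le2^s.$$

Apply the Donsker–Varadhan inequality to the joint law and the product of its marginals. $\square$

The next lemma is the main step. It says that an unpredictable vector stays unpredictable after a Gaussian map, unless a constant fraction of the entire map is remembered.

**Lemma 4.** *Let $G$ be an $N\times n$ standard Gaussian matrix with $n\le N$, and let $a$ be an independent uniform unit vector. For every random variable $W$ and every integer $1\le s\le n/4$,*

$$\frac{I(Ga;W)}N\le100\,\frac{I(a;G,W)+s}n+\frac{I(G;W)}{sN}.$$

*Proof.* Assume the right side is finite. Put $\iota=I(a;G,W)$ and $\psi=8(\iota+s)/n$.

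Given $(G,W)$, draw $a_1,\dots,a_s$ independently from the conditional law of $a$. That law is absolutely continuous on the sphere, so the samples are almost surely linearly independent. Write $M=[a_1,\dots,a_s]=O\Theta$ by Gram–Schmidt, where $O$ has orthonormal columns $o_i$ and $\Theta$ is upper triangular.

**The samples are nearly orthogonal.** Let $P_i$ project onto the span of $\{a_j:j<i\}$, and let $P_i'$ project onto the span of $\{a_j,\,G^\top Ga_j:j<i\}$. Conditional independence gives $I(a_i;G,W,a_1,\dots,a_{i-1})=\iota$. Since $\Theta_{ii}^2=1-\|P_ia_i\|^2$, Lemma 3 yields

$$\mathbb E[-\ln\Theta_{ii}^2]\le\psi,\qquad\mathbb E\|P_i'a_i\|^2\le\psi.\tag{7}$$

The vector $G^\top GP_ia_i$ lies in the range of $P_i'$. Therefore

$$\|Go_i\|^2\ge\|G(a_i-P_ia_i)\|^2\ge\|Ga_i\|^2-2\|G\|^2\|P_i'a_i\|^2.$$

By (6), $\mathbb E(\|G\|^2-9N)_+\le\int_{\sqrt N}^\infty6te^{-t^2/2}\,dt\le6$. Each $Ga_i$ is standard Gaussian, so

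$$\mathbb E\|Go_i\|^2\ge N-18N\psi-12.\tag{8}$$

**The samples reveal little about $G$.** The quantity $I(G;M\mid W)$ is at most the expected divergence of the law of $M$ given $(G,W)$ from any fixed law. Taking the product of uniform laws gives

$$I(G;W,M)\le I(G;W)+s\iota.$$

Given $(W,M)$, the map $G\mapsto GO$ is fixed, and it sends the standard Gaussian law to the standard Gaussian law. Write $\mathsf h$ for differential entropy. Data processing for relative entropy gives

$$\mathsf h(GO\mid W,M)\ge\frac{Ns}2\ln2\pi+\frac12\mathbb E\|GO\|_F^2-I(G;W)-s\iota.\tag{9}$$

**Combining the bounds.** Subadditivity of entropy and the change of variables $GM=(GO)\Theta$ give

$$s\,\mathsf h(Ga\mid W)\ge\mathsf h(GM\mid W,M)=\mathsf h(GO\mid W,M)+\frac N2\sum_i\mathbb E\ln\Theta_{ii}^2.$$

Insert (7), (8) and (9), and use $\mathsf h(Ga)=\frac N2\ln2\pi+\frac N2$. We obtain

$$I(Ga;W)\le9.5N\psi+6+\iota+I(G;W)/s.$$

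The first three terms sum to at most $82N(\iota+s)/n$. $\square$

### A.2 THE HARD STREAM

Choose $\zeta>0$ with $J(1-\zeta)/(1+\zeta)\ge(J+C)/2$. We will choose a large integer $K$ and then a small $\xi\le1/8$, both depending only on $C$ and $J$.

If $m_1<K^{J+1}/\xi$, part (a) already gives $f(1,m_1)\ge d/18\ge c\,m_1m_2$. Otherwise put

$$n_j=K^j\lfloor m_j/K^{J+1}\rfloor,\qquad d_j=Kn_j.$$

Then $d_j\le m_j$, $n_{j+1}\ge Kn_j$, $n_j\ge m_j/(2K^J)$ and $n_1\ge\max\{K,1/\xi\}$.

Draw a uniform unit vector $v_1\in\mathbb R^{d_1}$ and independent standard Gaussian matrices $E_j\in\mathbb R^{d_{j+1}\times d_j}$ for $j<J$. Define

$$v_{j+1}=\frac{E_jv_j}{\|E_jv_j\|},\qquad\bar E_j=\frac{E_j}{\sqrt{d_{j+1}}},\qquad\Phi_j=\bar E_{J-1}\cdots\bar E_j,\qquad\Phi_J=I.$$

Given these, draw independently for each $j$ a uniform orthonormal $(n_j-1)$-frame $U_j$ in $v_j^\perp$ and a uniform orthogonal $n_j\times n_j$ matrix $\Omega_j$. Put

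$$O_j=[v_j,U_j]\,\Omega_j,\qquad a_j=\Omega_j^\top e_1,$$

so that $O_ja_j=v_j$. The rows of phase $j$ are the columns of $\sqrt{\epsilon/(1+\zeta)}\,\Phi_jO_j$, padded with zeros to dimension $d$. As in part (a), we split each row into scaled copies.

**The spectrum.** Define $N_1=U_1$ and $N_j=[Y_j,U_j]$, where $Y_j=\bar E_{j-1}N_{j-1}$. Each $\Phi_jv_j$ is parallel to $v_J$, so the final covariance is

$$A=\frac\epsilon{1+\zeta}\Big(\sum_j\|\Phi_jv_j\|^2\,v_Jv_J^\top+N_JN_J^\top\Big).$$

By (6), the singular values of $\bar E_j$ lie within $2/\sqrt K$ of one, except with probability $2e^{-d_j/2}$.

The matrix $Y_j$ has at most $n_j$ columns and is independent of $U_j$ given $v_j$. Represent $U_j=Z(Z^\top Z)^{-1/2}$, where $Z$ has independent standard Gaussian columns in $v_j^\perp$. Except with probability $2e^{-n_j/2}$, (6) gives

$$\|Y_j^\top Z\|\le3\sqrt{n_j}\,\|Y_j\|,\qquad\sigma_{\min}(Z)\ge\sqrt{d_j-1}-2\sqrt{n_j}.$$

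On these events $\|Y_j^\top U_j\|=O(K^{-1/2})\|Y_j\|$, and hence

$$\|N_j\|^2\le\max\{1,\|Y_j\|^2\}+\|Y_j^\top U_j\|\le\big(1+O(K^{-1/2})\big)\|N_{j-1}\|^2.$$

Take $K$ large. Then, with probability at least $0.9$, we have $\|N_J\|^2\le1+\zeta$ and all squared singular values of all $\Phi_j$ lie in $[1-\zeta,1+\zeta]$. On this event the stream is admissible, and

$$k(X)\le1,\qquad\|A\|\le J\epsilon,\qquad v_J^\top Av_J\ge\tfrac12(J+C)\epsilon.\tag{10}$$

After phase $j$ the stream has rank at most $2n_j\le m_j$, so its effective dimension is at most $m_j$.

### A.3 THE HIDDEN DIRECTION STAYS HIDDEN

Suppose, for a contradiction, that

$$f(1,m_j)+1\le\xi^2n_jd_{j+1}\qquad\text{for all }j<J.\tag{11}$$

Fix the tracker's random string so that, with probability at least $0.6$ over the stream, (10) holds and the tracker succeeds. For $j<J$, let $W_j$ be its state after phase $j$, replaced by an absorbing failure symbol if it exceeds $f(1,m_j)$ bits. This replacement does not affect the successful runs just described. The entropy of $W_j$ is at most $f(1,m_j)+1$, and $W_0$ is constant.

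Write $\mathcal E_j=(E_j,\dots,E_{J-1})$. The construction has three properties.

- The variables $O_j$, $a_j$ and $\mathcal E_j$ are mutually independent, and $a_j$ is uniform. This holds because $[v_j,U_j]$ is a uniform frame independent of $(\Omega_j,\mathcal E_j)$.
- Given $v_j$, the pair $(O_j,a_j)$ is independent of $(W_{j-1},\mathcal E_j)$.
- The state after phase $j$ is a function of $(O_j,W_{j-1},\mathcal E_j)$.

Put $\alpha_j=I(v_j;W_{j-1},\mathcal E_j)/d_j$, so that $\alpha_1=0$. The first two properties give

$$I(a_j;O_j,W_{j-1},\mathcal E_j)\le I(a_j,O_j;W_{j-1},\mathcal E_j)=\alpha_jd_j=K\alpha_jn_j.\tag{12}$$

For $j<J$, apply Lemma 4 with

$$G=E_jO_j,\qquad a=a_j,\qquad W=(W_j,\mathcal E_{j+1}),\qquad s=\lceil\xi n_j\rceil\le2\xi n_j.$$

The matrix $G$ is standard Gaussian and independent of $(a_j,\mathcal E_{j+1})$. Hence $I(G;W)\le f(1,m_j)+1$. By the third property and (12), $I(a;G,W)\le K\alpha_jn_j$. Finally, $Ga_j=E_jv_j$ determines $v_{j+1}$. With (11), the lemma gives

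$$\alpha_{j+1}\le100K\alpha_j+201\xi,\qquad\text{so}\qquad\alpha_J\le(100K)^J\xi.$$

Let $y$ be the final output row, and let $\hat y=y/\|y\|$. Set both to zero if the output is not a single nonzero row. On a successful run satisfying (10),

$$\langle y,v_J\rangle^2\ge\tfrac12(J-C)\epsilon,\qquad\|y\|^2\le2J\epsilon.$$

Therefore $\mathbb E\langle\hat y,v_J\rangle^2\ge0.6\,(J-C)/(4J)$.

On the other hand, $\langle\hat y,v_J\rangle=\langle O_J^\top\hat y,a_J\rangle$. The vector $O_J^\top\hat y$ has norm at most one and is determined by $(O_J,W_{J-1})$. Lemma 3 with $s=1$ and (12) give

$$\mathbb E\langle\hat y,v_J\rangle^2\le8(K\alpha_J+1/n_J)\le8\big(K(100K)^J+1\big)\xi.$$

This is a contradiction for small $\xi$. So (11) fails for some $j$, and for that $j$ we have $f(1,m_j)\ge\xi^2m_jm_{j+1}/(8K^{2J})$. $\square$

## B PROOF OF THEOREM 2

**Proof of Lemma 1.** Pad the dimension to a power of two $d'\le2d$. Let $\mathcal H$ be the normalized Hadamard matrix and $\Xi$ a diagonal matrix of independent signs. Let $\Pi$ consist of $r$ independent uniformly chosen rows of $\mathcal H\Xi$, scaled by $\sqrt{d'/r}$.

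Put $V=X^\top(XX^\top+\epsilon I)^{-1/2}$. Then $\|V\|\le1$ and $\|V\|_F^2\le m(X)$. A random-sign sum of vectors $z_i$ satisfies

$$\Pr\Big[\big\|\textstyle\sum_i\pm z_i\big\|^2>t\sum_i\|z_i\|^2\Big]\le2e^{-t/2}$$

(Pinelis, 1994). So with probability at least $1-p/2$, every row of $\mathcal H\Xi V$ has squared norm at most $\kappa\,m(X)/d'$. In that case $\|\Pi V\|_F^2\le\kappa\,m(X)$. Since $\tilde Y^\top=\Pi V(XX^\top+\epsilon I)^{1/2}Q^\top$, this proves (5).

Given such signs, $V^\top\Pi^\top\Pi V$ is an average of $r$ independent positive semidefinite matrices. They have norm at most $\kappa\mu$ and mean $V^\top V\preceq I$, and they act on a common space of dimension at most $d'$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability of a spectral deviation above $\eta$ by $2d'\exp(-r\eta^2/(3\kappa\mu))\le p/2$. Otherwise,

$$-\eta(XX^\top+\epsilon I)\preceq\tilde X\tilde X^\top-XX^\top\preceq\eta(XX^\top+\epsilon I).$$

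Multiplying by $Q$ and $Q^\top$ and comparing eigenvalues proves (4). $\square$

We now prove Theorem 2, first in exact arithmetic. With probability at least $2/3$, each $\Pi_i$ is faithful to every prefix with $m\le(2B+4)\rho_i$. Assume this event.

Let $D_i$ collect the rows discarded in block $i$. Every row operation is orthogonal, so

$$[S;D_1;\dots;D_i]=OX\quad\text{for an orthogonal matrix }O.\tag{13}$$

**The active projection is faithful.** Put $\hat m=\mathrm{rows}(S)+w$. By (2) and (13), $m(X)\le\hat m$. A block $i<B$ accepts a row only if $\hat m\le(2B+2)\rho_i$ beforehand. The prefix including that row thus has $m\le(2B+3)\rho_i$. In block $B$, the cap gives $m\le\rho_B$.

**Bounding the ledger error.** Within one block, let $l_t$, $u_t$ and $\delta_t$ be the ledger size, the counter and the amount subtracted at step $t$. Each step removes at least $l_t\delta_t$ from $\|F\|_F^2$, so $\sum_{s\le t}l_s\delta_s\le\epsilon u_t$. The sizes $l_t$ are nondecreasing. Also $u_t\le2dTL^2/\epsilon$, because $\|\Pi_i\|^2\le2d$. Summation by parts gives

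$$\sum_t\delta_t\le\epsilon\sum_t\frac{u_t-u_{t-1}}{l_t}\le\frac{\eta\epsilon}h\sum_t\frac{u_t-u_{t-1}}{1+u_t}\le\eta\epsilon.$$

Together with Lemma 2, this shows that throughout the block

$$F^\top F\prec\tau I,\qquad F^\top F\preceq\tilde D_i^\top\tilde D_i\preceq F^\top F+\eta\epsilon I.\tag{14}$$

**Bounding the number of rows.** Just before a trim, $[S;x^\top;D_i]$ has the form $QX$ with $QQ^\top=I$. Its squared singular values beyond index $k(X)$ are at most $\epsilon$. By (4), those of its shadow are at most $(1+2\eta)\epsilon<\tau$. Lemma 2 and (14) give $\mathrm{rows}(S)\le k(X)$.

**Bounding the covariance error.** By (14), $\|\tilde D_i\|^2\le(1+4\eta)\epsilon$. Then (4) gives

$$\|D_i\|^2\le\frac{1+5\eta}{1-\eta}\,\epsilon\le(1+7\eta)\epsilon.$$

By (13), $0\preceq X^\top X-S^\top S\preceq B(1+7\eta)\epsilon I$.

**Bounding the memory.** We have $\sigma_j^2(D_i)\le\min\{2\epsilon,\sigma_j^2(X)\}$, so $\|D_i\|_F^2\le2\epsilon\,m(X)$. Hence $\hat m\le(2B+1)m(X)$. It follows that block $i>1$ opens only when $m(X)>\rho_{i-1}$. In particular, $\rho_i\le\rho(m)$ for every $m\ge m(X)$.

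By (5), $u\le3\kappa\,m(X)$. The ledger therefore has $\tilde O(m)$ rows and $\tilde O(\rho(m))$ columns. With $S$ and the description of $\Pi_i$, the state holds $\tilde O(dk+m\rho(m))$ numbers.

**Finite precision.** After each row, round $S$ within Frobenius distance $\nu\sqrt\epsilon$. Replace $F$ by $(1-\nu)F$ rounded within the same distance, and round both counters upward by at most $\nu$. This preserves $\|F\|<\sqrt\tau$, so Lemma 2 holds exactly for the stored matrices.

Later row operations are orthogonal and do not enlarge rounding errors. So (13) holds with an exactly orthogonal $O$ and an additive error of Frobenius norm at most $T\nu\sqrt\epsilon$. The errors in $F^\top F$ and in the counters also accumulate only by addition.

Since (4) and (5) hold for all $Q$, they apply to this run directly. After normalizing $\epsilon=1$, every estimate above changes by at most $\nu\cdot\mathrm{poly}(d,T,L^2/\epsilon)$. An inverse-polynomial $\nu$ makes these changes smaller than the slack in

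$$1+2\eta<1+3\eta,\qquad B(1+7\eta)<C,\qquad2B+1<2B+2,\qquad2B+3<2B+4.$$

Each stored number then needs logarithmically many bits. $\square$

## C PROOFS OF THEOREM 3 AND COROLLARY 1

**Part (a).** For the upper bound, use Theorem 2 with one block and $\rho_1=m$. For the lower bound, use Theorem 1(a), and Theorem 1(b) with $m_1=\dots=m_J=m$.

**Part (b).** Take $c$ from Theorem 1 with $J=B+1$, and set $\rho_B=d$. For $i=B,B-1,\dots,1$, consider the set of integers

$$\mathcal S_i=\{1\le m\le\rho_i:\ f(1,m)<c\,m\rho_i\}.$$

If it is nonempty, put $\rho_{i-1}=\max\mathcal S_i$ and continue. If all $B$ sets were nonempty, the chain $\rho_0\le\dots\le\rho_B$ would contradict Theorem 1(b). So the process reaches an empty set $\mathcal S_i$, and we put $\rho_1=\dots=\rho_i$.

An integer $m\le\rho_i$ is not in $\mathcal S_i$. An integer $m\in(\rho_{j-1},\rho_j]$ with $j>i$ is not in $\mathcal S_j$. Thus $f(k,m)\ge f(1,m)\ge c\,m\rho(m)$ in every case. Theorem 1(a) supplies the term $dk$, and Theorem 2 gives the converse.

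**Part (c).** Put $\gamma=d^{1/(2B)}$. The schedule $\rho_i=\lceil\gamma^i\sqrt d\,\rceil$ satisfies $\rho(m)\le2\gamma\max\{m,\sqrt d\}$. Hence $m\rho(m)\le2\gamma(d+m^2)$, which proves the upper bound.

For the lower bound, apply Theorem 1(b) to $m_j=\lceil\gamma^{j-1}\sqrt d\,\rceil$ for $1\le j\le B+1$. For some $j$,

$$f(1,m_j)\ge c\,m_jm_{j+1}\ge\tfrac c4\,\gamma\,(d+m_j^2).\qquad\square$$

**Corollary 1.** Use one projection with $\eta=\delta/5$ and $p=1/3$. Omit the FD step and keep the ledger exactly, as an $r\times r$ matrix. Before trimming at the prefix $X_t$, set

$$\tau=\tau_0+\sigma_{k+1}^2(\tilde X_t).$$

This value is computable from the state and the new row, and it never decreases. By Lemma 2, at most $k$ rows are kept, and the discarded rows $D$ satisfy $\|\tilde D\|^2<\tau$.

For the analysis only, take $\epsilon=\sigma_{k+1}^2(X)$. Then $m(X)\le\mu$ by (2), and the law of $\Pi$ does not depend on $\epsilon$. Two applications of (4) give

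$$\|D\|^2\le\frac{\tau_0+(1+3\eta)\epsilon}{1-\eta}\le(1+\delta)\epsilon+2\tau_0.$$

The claim follows from $X^\top X-S^\top S=D^\top D$. $\square$

## D PROOF OF THEOREM 4

Within a stage, let $X_t$ contain the arms played in that stage up to round $t$. Put $A_t=X_t^\top X_t$ and $V_t=A_t+\epsilon I$. As in Appendix B, the stopping rule ensures $m(X_t)\le4\bar m+1\le5\bar m$.

**Removing the feedback.** At the start of epoch $j$, imagine continuing its frozen policy until round $T$. The resulting stream is independent of $\Pi_j$. The actual stream, through the end of the epoch, is one of its prefixes. There are at most $T$ epochs and $T$ prefixes for each. So with probability at least $1-1/(2T)$, every $\Pi_j$ is faithful at the start of its epoch and throughout it. Assume this event.

**Accuracy of the sketch.** During epoch $j$, Lemma 2 and (4) give

$$\|D\|^2+\epsilon<\frac{\tau_j+\epsilon}{1-\eta}\le3\epsilon\Big(\frac{1+\eta}{1-\eta}\Big)^N\le4\epsilon.$$

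Applying (4) for $\Pi_{j+1}$ to the first inequality shows that the next ledger starts below $\tau_{j+1}$. The argument therefore continues by induction over epochs.

Since $\tau_j\ge2\epsilon>(1+2\eta)\epsilon$, at most $k(X_t)$ rows are kept. We also obtain

$$V_t\preceq\hat A_t\preceq4V_t,\qquad\mathrm{rows}(S)+\|D\|_F^2/\epsilon\le4\,m(X_t).\tag{15}$$

In particular, $\bar m$ doubles only if $m>\bar m$.

**Counting epochs.** Define

$$\Psi(A)=\sum_i\max\{0,\log_2(\lambda_i(A)/\epsilon)\}=\max_{U^\top U=I}\log_2\det(U^\top AU/\epsilon),$$

where $U$ may have any number of columns. Then $\Psi(A_t)\le kg$. We claim that each completed epoch increases $\Psi$ by at least one.

Suppose the epoch runs from $s$ to $t$, and put $\Delta=A_t-A_s$. By (15) and the stopping rule, some $y$ has $y^\top\Delta y>4y^\top V_sy$. The vector $z=\Delta y/\sqrt{y^\top\Delta y}$ satisfies $zz^\top\preceq\Delta$ and $z^\top V_s^{-1}z>4$.

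Let $U$ and $\Lambda$ hold the eigenvectors and eigenvalues of $A_s$ above $\epsilon$. Write $z=Uz_1+z_2$ with $U^\top z_2=0$. Then

$$z_1^\top\Lambda^{-1}z_1+\|z_2\|^2/\epsilon>4.$$

If the first term is at least two, then $\det(U^\top A_tU)\ge3\det\Lambda$. Otherwise, $U'=[U,z_2/\|z_2\|]$ gives $\det(U'^\top A_tU')\ge\|z_2\|^2\det\Lambda\ge2\epsilon\det\Lambda$. Either case proves the claim.

Thus $\bar k$ doubles only if $k>\bar k$. There are $O(\log2d)$ stages, all with $\bar k\le2k$ and $\bar m\le2m$. Each stage has $N=\tilde O(k)$ ledgers of side $r=\tilde O(k^2m)$. Together with the current sketch, the frozen sketch and the projections, they take $\tilde O(dk+k^5m^2)$ numbers.

**Bounding the regret.** Let $\omega_t$ be the reward noise. Abbasi-Yadkori et al. (2011) show that, with probability at least $1-\delta$, for all $s$,

$$\Big\|\sum_{t\le s}\omega_tx_t\Big\|_{V_s^{-1}}^2\le R^2\big(\ln\det(V_s/\epsilon)+2\ln(1/\delta)\big).$$

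Their elliptical potential lemma gives, for $L^2\le\epsilon$,

$$\sum_{t\le s}\|x_t\|_{V_{t-1}^{-1}}^2\le2\ln\det(V_s/\epsilon).$$

Use the first bound with $\delta=1/(2T^2)$ for every possible starting round of a stage. Within a stage, $\ln\det(V_s/\epsilon)\le m(X_s)\,g\le5\bar mg$. Moreover,

$$\hat\theta-\theta_\star=\hat A_s^{-1}\Big(\sum_{t\le s}\omega_tx_t-(\hat A_s-A_s)\theta_\star\Big).$$

Here $\|\hat A_s-A_s\|\le4\epsilon$, $\hat A_s\succeq4\epsilon I$ and $\hat A_s\succeq V_s$. Hence $\|\hat\theta-\theta_\star\|_{\hat A_s}\le\beta$.

Before each round $t$ of the epoch we have $V_{t-1}\preceq\hat A_{t-1}\preceq20\hat A_s$. By optimism, the regret in that round is at most

$$2\beta\|x_t\|_{\hat A_s^{-1}}\le2\sqrt{20}\,\beta\,\|x_t\|_{V_{t-1}^{-1}}.$$

Cauchy–Schwarz bounds the regret of a stage by $O(\beta\sqrt{T\bar mg})$. Summing over the stages proves the theorem. $\square$
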